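# The Expressive Power of a Single Sylvester Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Sylvester flow applies $m$ neurons in parallel, while $m$ planar flows apply the same number in sequence. We ask how many planar flows are needed to reproduce the distribution that one Sylvester flow generates from a Gaussian. For ReLU, finitely many suffice, but almost every Sylvester flow requires at least $2^m-1$. This bound is tight up to a factor $8m$ near the identity. For $\tanh$, no finite number suffices in general, and we determine exactly which narrower Sylvester flows do.

## 1 Introduction

A normalizing flow models a distribution as the image of a Gaussian under a composition of invertible layers. The simplest layer is the planar flow, a residual block with one neuron (Rezende and Mohamed, 2015). Sylvester flows widen this block to $m$ neurons (van den Berg et al., 2018), and $m$ is called the *flow dimension*.

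Existing theory does not say whether parallel neurons are worth more than sequential ones. Kong and Chaudhuri (2020) derive obstructions to exact transformation by Sylvester flows. Their ReLU obstruction ignores the flow dimension, and their smooth obstruction is unchanged if the neurons are regrouped into layers. For networks that need not be invertible, depth replaces width at polynomial cost (Vardi et al., 2022).

We show that invertible networks behave differently. Jacobian determinants multiply under composition, so narrow layers can only produce products of a few simple factors. The determinants of one wide layer do not factor in this way. We obtain three groups of results.

First, almost every ReLU Sylvester flow generates a distribution that requires at least $2^m-1$ ReLU planar flows. We construct exact factorizations of length $2^{O(m)}$ in general, and of length at most $8m2^m$ on an open set of parameters. For one family of targets, we determine the number of layers of each flow dimension $k$ up to a factor $O(m)$: it is about $2^{m-k}$.

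Second, for $\tanh$, depth cannot replace width at all. The least flow dimension that suffices is the size of the largest strongly connected group of interacting neurons.

Finally, the ReLU lower bound persists for sufficiently accurate approximation in total variation. We quantify this for an explicit, well-conditioned target.

### 1.1 Related Work

The closest work is that of Kong and Chaudhuri (2020), whose setting we use. Their depth lower bound for planar flows is polynomial in the dimension and assumes bounded weights and non-linearities. Koehler et al. (2021) prove depth lower bounds by counting parameters. Counting cannot give our separation, because a Sylvester flow has exactly as many parameters as $m$ planar flows. To our knowledge, no superpolynomial separation between Sylvester and planar flows was known.

## 2 Preliminaries

### 2.1 Definitions and Notation

Let $\gamma$ be the standard Gaussian density on $\mathbb R^d$, and let $f\#q$ be the image of a density $q$ under $f$. All Gaussians are non-degenerate. Write $x^+=\max(x,0)$ and $x^-=(-x)^+$.

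**Sylvester Flows.** A Sylvester flow of flow dimension $m<d$ is a bijection
$$f(z)=z+A\,h(B^\top z+b),\qquad A,B\in\mathbb R^{d\times m},\ b\in\mathbb R^m,$$
where $h$ is ReLU or $\tanh$, applied coordinate-wise. The entries of $B^\top z+b$ are its *pre-activations*. It has *full rank* if $\operatorname{rank}B=m$.

**Planar Flows.** These are the Sylvester flows with $m=1$.

### 2.2 Problem Statement

Fix a full-rank Sylvester flow $f$. The flows used to reproduce $f\#\gamma$ have the same non-linearity as $f$, with no restriction on their weights or ranks.

**Q1** (Exact transformation). What is the least number $T_k(f)$ of Sylvester flows of flow dimension at most $k$ whose composition transforms some Gaussian into $f\#\gamma$?

**Q2** (Approximation). How close to $f\#\gamma$ can fewer flows come in $\ell_1$ distance?

### 2.3 Additional Definitions

The *interaction matrix* of $f$ is $M=I+B^\top A$. For $S\subseteq[m]$, let $M_S$ be its principal submatrix, with $\det M_\emptyset=1$. The *interaction graph* has an edge $j\to i$ whenever $i\ne j$ and $M_{ij}\ne0$. Let $s(M)$ be the size of its largest strongly connected component.

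Suppose $h$ is ReLU. Extend $x=B^\top z+b$ to affine coordinates $(x,x')$ on $\mathbb R^d$. For some matrix $A'$,
$$f(x,x')=(F_M(x),\,x'+A'x^+),\qquad F_M(x)=Mx^+-x^-. \tag{1}$$
The map $F_M$ is bijective exactly when $M$ is a *P-matrix*, meaning that every $\det M_S$ is positive (Samelson et al., 1958). On the region $Z_S$ where $x_i\ge0$ for $i\in S$ and $x_i\le0$ otherwise, $f$ is affine with determinant $\det M_S$. Define
$$\rho(M)=\dim_{\mathbb Q}\operatorname{span}_{\mathbb Q}\{\log\det M_S:S\subseteq[m]\}.$$

We call $M$ *diagonally dominant* if there are $\omega_i>0$ with $\omega_jM_{jj}>\sum_{i\ne j}\omega_i|M_{ij}|$ for all $j$. This open condition holds, for example, when each column of $B^\top A$ has $\ell_1$ norm below one.

Our running example is the following flow on $\mathbb R^{m+1}$, for $a\in(0,\infty)^m$:
$$f_a(t,y)=\Big(t+\sum_{i=1}^m a_i(t-y_i)^+,\ y\Big).$$
Here $M=I+\mathbf 1a^\top$ and $\det M_S=1+a(S)$, where $a(S)=\sum_{i\in S}a_i$. We write $f_\star$ for the case $a_i=2^{-i}$. Both $f_\star$ and its inverse are $3$-Lipschitz.

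### 2.4 Challenges

Counting linear regions gives no separation, since $m$ planar flows can already create $2^m$ regions. Upper bounds face a different difficulty. The usual way to serialize a layer keeps a copy of its input in spare coordinates initialized to zero. A bijection of $\mathbb R^d$ has no such coordinates.

## 3 The Triangular Case

**Proposition 3.1.** *A full-rank Sylvester flow is a composition of Sylvester flows, one for each strongly connected component of its interaction graph, whose flow dimensions are the sizes of the components.*

In particular, if $B^\top A$ is triangular, then $f$ is a composition of $m$ planar flows. This covers the parameterization implemented by van den Berg et al. (2018). Any gain over $m$ planar flows must therefore come from cycles in the interaction graph.

## 4 Exact Transformation in General

### 4.1 ReLU Non-linearity

Piecewise affine maps are understood to have finitely many pieces.

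**Theorem 4.1 (Lower Bound).** *Let $f$ be a full-rank ReLU Sylvester flow with interaction matrix $M$, and let $q$ be any Gaussian. Let $g$ be a composition, in any order, of ReLU Sylvester flows of flow dimensions $m_1,\dots,m_n$ and any number of piecewise affine homeomorphisms with constant $|\det J|$. If $g\#q=f\#\gamma$, then*
$$\sum_{i=1}^n(2^{m_i}-1)\ge\rho(M).$$
*The same holds if the two log-densities differ by $o(\|y\|^2)$ as $\|y\|\to\infty$, outside a null set. Moreover, $\rho(M)=2^m-1$ for almost every admissible $(A,B)$.*

Thus affine layers, Householder flows and additive ReLU couplings of any size do not help. Padding the source and target with independent Gaussian coordinates does not help either, because it leaves $M$ unchanged.

**Theorem 4.2 (Factorization).** *Every full-rank ReLU Sylvester flow of flow dimension $m$ is a composition of at most $12m\,16^m$ ReLU planar flows. If its interaction matrix is diagonally dominant, $8m\,2^m$ suffice.*

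The construction changes one column of $M$ at a time. Each change moves points along parallel lines, and we carry it out by stretching one linear region at a time.

**Corollary 4.2.1.** *For almost every ReLU Sylvester flow with a diagonally dominant interaction matrix,*
$$2^m-1\le T_1(f)\le 8m\,2^m.$$

Theorem 4.1 is also nearly sharp at every intermediate flow dimension.

**Theorem 4.3 (Trade-off between Width and Depth).** *Let $1\le k\le m$. Every $f_a$ satisfies $T_k(f_a)=O(m2^{m-k})$, and almost every $f_a$ satisfies $T_k(f_a)\ge2^{m-k}$. For the explicit flow, $T_k(f_\star)=\Omega(2^{m-k}/m)$. The implied constants are absolute.*

The determinants of $f_\star$ are the fractions $j/2^m$ with $2^m\le j<2^{m+1}$. Reproducing them takes at least as many planar flows as there are odd primes below $2^{m+1}$.

### 4.2 The $\tanh$ Non-linearity

**Theorem 4.4 (Strict Hierarchy).** *Let $f$ be a full-rank $\tanh$ Sylvester flow with interaction matrix $M$. Then $T_k(f)$ is finite if and only if $k\ge s(M)$.*

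Generically $s(M)=m$, so no composition of narrower layers generates $f\#\gamma$. The proof treats the Jacobian determinants as rational functions of independent exponentials. An irreducible polynomial then plays the role of the primes.

## 5 Approximation Capacity

With unbounded weights, the parameters of a flow of fixed depth do not range over a compact set. An exact lower bound could therefore disappear under arbitrarily small errors. Ours does not.

**Theorem 5.1 ($\ell_1$ Lower Bound).** *Let $g$ be a composition of $T$ ReLU planar flows, and let $q$ be any Gaussian.*

*(i) For each full-rank ReLU Sylvester flow $f$, there is $\epsilon_f>0$ such that $\|g\#q-f\#\gamma\|_1<\epsilon_f$ implies $T\ge\rho(M)$.*

*(ii) There are absolute constants $c,C>0$ such that, for $2\le T\le c\,2^m/m^2$,*
$$\|g\#q-f_\star\#\gamma\|_1\ge\exp\big(-C(m+T\log^2T)\big).$$

So the number of correct digits grows at most almost linearly in the depth until the depth is exponential in $m$. We do not claim an exponential separation at constant error.

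## 6 Additional Related Work

**Narrow residual layers.** One neuron per layer suffices for universal approximation of functions (Zhou et al., 2026) and, in continuous time, of densities (Ruiz-Balet and Zuazua, 2023). These results allow the depth to grow with the accuracy, so they are consistent with ours.

**Arithmetic and analytic obstructions.** Haase et al. (2023) and Averkov et al. (2025) use divisibility of polytope volumes to bound the depth of ReLU networks with integer or suitably restricted rational weights. Our invariant is different and allows all real weights. Kivva et al. (2022) compare Gaussian pieces under piecewise affine maps to prove identifiability. The study of $\tanh$ networks through their complex singularities goes back to Fefferman (1994).

**Complementarity.** Inverting $F_M$ is a linear complementarity problem. The graphs that describe its pivoting steps can contain cycles (Stickney and Watson, 1978), which is why Theorem 4.2 has two bounds. For diagonally dominant matrices we exclude cycles using a vector from Pang and Chandrasekaran (1985). We also use the reduction of maxima due to Wang and Sun (2005). Both arguments are included below.

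## 7 Conclusions

One Sylvester flow can be worth exponentially many ReLU planar flows, and more than any finite number of $\tanh$ planar flows. Two questions remain open: (i) whether $2^m\operatorname{poly}(m)$ planar flows suffice for every P-matrix, and (ii) what the optimal depth is at moderate $\ell_1$ error.

## A Appendix

### A.1 Proof of Proposition 3.1

Order the components so that no edge leads from an earlier one to a later one. Let $f_j$ be the residual layer that keeps only the neurons of the $j$-th component. Earlier layers do not change the pre-activations of later ones, so $f=f_r\circ\cdots\circ f_1$.

For ReLU, each factor is bijective because principal submatrices of P-matrices are P-matrices. For $\tanh$, the first factor is injective because $f$ is. It differs from the identity by a bounded map, so it is onto by Brouwer's theorem. Remove it and repeat. ∎

### A.2 Proof of Theorem 4.1

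Outside a null set, the $i$-th Sylvester flow in $g$ has at most $2^{m_i}$ values of $\log|\det J|$. Their differences span a rational vector space $V_i\subset\mathbb R$ of dimension at most $2^{m_i}-1$. By the chain rule, the values of $\log|\det J_g|$ on any two full-dimensional pieces differ by an element of $V=\sum_iV_i$.

Fix $S$, and let $J_S$ be the Jacobian of $f$ on $Z_S$. The polyhedron $f(Z_S)$ has a full-dimensional recession cone. Cover it by finitely many closed subpolyhedra on which $g^{-1}$ is affine. Every ray in $f(Z_S)$ eventually stays in one of them, so one of them has a full-dimensional recession cone.

On the interior of this subpolyhedron both log-densities are quadratic. Their difference is $o(\|y\|^2)$ on a translate of an open cone, so their Hessians agree. If $J$ is the corresponding Jacobian of $g$ and $\Sigma$ is the covariance of $q$, this says $J_SJ_S^\top=J\Sigma J^\top$. Hence
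$$\log\det M_S=\log|\det J|+\tfrac12\log\det\Sigma.$$
Subtracting the equation for $S=\emptyset$ gives $\log\det M_S\in V$. Therefore $\rho(M)\le\dim V\le\sum_i(2^{m_i}-1)$.

If $\rho(M)<2^m-1$, there is a nonzero integer vector $(c_S)_{S\ne\emptyset}$ with
$$\prod_S(\det M_S)^{c_S^+}=\prod_S(\det M_S)^{c_S^-}. \tag{2}$$
For $M=I+\mathbf 1a^\top$, the minors $1+a(S)$ are pairwise non-proportional irreducible polynomials in $a$. By unique factorization, (2) is not an identity in $a$, and hence not an identity in $(A,B)$. There are countably many such equations. Thus $\rho(M)=2^m-1$ for almost every $(A,B)$, and also for almost every $a$. ∎

### A.3 Proof of Theorem 4.2

**Definition A.1.** The *cost* of a homeomorphism of $\mathbb R^n$ is the least $T$ for which it is a composition of $T$ bias-free ReLU planar flows and any number of invertible linear maps.

Cost is subadditive under composition. It is invariant under inversion, because the inverse of $z+u(w^\top z)^+$ is $z-u(w^\top z)^+/(1+w^\top u)$. Conjugating a Sylvester flow by an invertible affine map gives a Sylvester flow of the same flow dimension. The linear maps in a composition can therefore be collected into one.

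**Lemma A.1 (Linear Maps).** *A linear map of $\mathbb R^n$ with positive determinant is a composition of at most $8n$ ReLU planar flows.*

In the next two lemmas, points are written $(y,t)\in\mathbb R^{n-1}\times\mathbb R$, and the $\ell_i$ are linear forms in $y$.

**Lemma A.2 (Shears).** *Let $\varphi$ be a linear combination of functions built from $\ell_1,\dots,\ell_K$ by maxima and minima. Then $(y,t)\mapsto(y,t+\varphi(y))$ has cost at most $2n2^K$.*

**Lemma A.3 (One Cone).** *Suppose the $n$ forms $t-\ell_i(y)$ are linearly independent. Let $[n]=I\sqcup J$ with $I\neq\emptyset$, and set*
$$\alpha=\max_{i\in I}\ell_i,\qquad\beta=\min_{j\in J}\ell_j,\qquad\Lambda(y,t)=\big(\min(t,\beta(y))-\alpha(y)\big)^+,$$
*where $\beta=+\infty$ if $J=\emptyset$. For $\lambda>0$, the map $R(y,t)=(y,\,t+(\lambda-1)\Lambda(y,t))$ has cost at most $2n$.*

For an $n\times n$ P-matrix $M$, the images of the orthants under $F_M$ are $2^n$ simplicial cones that tile $\mathbb R^n$. The cone $K_S$ is generated by $Me_i$ for $i\in S$ and $-e_i$ for $i\notin S$. Call a vector *transverse to $M$* if it lies in no hyperplane spanned by a facet of these cones.

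**Lemma A.4 (One Column).** *Let $M$ and $\tilde M=M+ve_n^\top$ be $n\times n$ P-matrices, where $n\ge2$ and $v$ is transverse to $M$. Then $F_{\tilde M}\circ F_M^{-1}$ has cost at most $5n16^n$. If $M$ is diagonally dominant, its cost is at most $2n2^n$.*

*Proof of the theorem.* Let $M$ be an $n\times n$ P-matrix, and let $M^u$ be the result of replacing its last column by $u$. The map $F_{M^{e_n}}$ first adds $\sum_{i<n}M_{ni}x_i^+$ to $x_n$ and then applies $F_{M_{[n-1]}}$ to the other coordinates. Hence
$$\operatorname{cost}(F_{M^{e_n}})\le n-1+\operatorname{cost}(F_{M_{[n-1]}}).$$

Take $u$ near $Me_n$, so that $M^u$ is a P-matrix and is diagonally dominant if $M$ is. We claim that, for generic such $u$, the vector $u-Me_n$ is transverse to $M$ and $e_n-u$ is transverse to $M^u$.

This is clear for facets that do not depend on $u$. Any other facet is generated by $u$ and a list $H$ of $n-2$ fixed vectors, where $(H,-e_n)$ is part of the generator list of a cone. Then $\det(H,u,e_n-u)=\det(H,u,e_n)$ is a nonzero linear function of $u$, which proves the claim.

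Apply Lemma A.4 to the two steps $M\to M^u\to M^{e_n}$, and induct on the leading principal submatrices, which inherit diagonal dominance. The case $n=1$ costs at most one. If $b_n$ denotes the applicable bound in Lemma A.4, the interaction matrix of $f$ satisfies
$$\operatorname{cost}(F_M)\le1+\binom m2+2\sum_{n=2}^mb_n.$$

The collected linear map has positive determinant, because $F_M$ and all planar flows preserve orientation. It takes at most $8m$ more flows by Lemma A.1. The shear in (1) takes another $m$. Finally,
$$1+\binom m2+9m\le8\cdot2^m,\qquad\sum_{n=2}^m4n2^n=8(m-1)2^m,\qquad\sum_{n=2}^m10n16^n\le11m16^m.$$
These estimates give both bounds. ∎

#### Proof of Lemma A.1

If $1+w^\top u>0$, then $I+uw^\top$ is $z+u(w^\top z)^+$ followed by $z-u(w^\top z)^-$, as Kong and Chaudhuri (2020) observe. It suffices to find $4n$ such factors.

By the QR decomposition, the map is the product of a rotation and a triangular matrix with positive diagonal. The triangular matrix takes $n$ factors, one per column. The rotation is a product of at most $n$ plane rotations through angles of size at most $\pi/2$, and each of these is a product of three linear shears. ∎

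#### Proof of Lemma A.2

Write $\mu_I=\max_{i\in I}\ell_i$ for nonempty $I\subseteq[K]$. By distributivity, each max–min expression is a minimum of such maxima. Inclusion–exclusion for the minimum then makes $\varphi$ a linear combination of the $\mu_I$.

Suppose $(\ell_i)_{i\in I}$ is affinely dependent, so that $\sum c_i\ell_i=0$ and $\sum c_i=0$ for some $c\ne0$. Put $I_+=\{i:c_i>0\}$ and $I_0=I\setminus I_+$. Both sets are nonempty, and at each point some $i\in I_+$ has $\ell_i\le\mu_{I_0}$. Pairing the subsets that differ by this $i$ gives
$$\sum_{J\subseteq I_+}(-1)^{|J|}\mu_{I_0\cup J}=0.$$
So $\mu_I$ is a combination of maxima over proper subsets. By induction, $\varphi$ is a combination of at most $2^K$ maxima of affinely independent forms.

Consider one such maximum, of $\ell_1,\dots,\ell_k$ with $k\le n$. If $k=1$, its shear is linear. Otherwise the forms $\delta_i=\ell_{i+1}-\ell_i$ extend to coordinates on $\mathbb R^{n-1}$, and
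$$\max_i\ell_i=\ell_1+\big(\delta_1+(\delta_2+\cdots+(\delta_{k-1})^+\cdots)^+\big)^+.$$
Perform the updates $\delta_i\leftarrow\delta_i+\delta_{i+1}^+$ for $i=k-2,\dots,1$. Add the required multiple of $\delta_1^+$ to $t$, undo the updates, and add the linear term. This costs at most $2k-3\le2n$. Composing these shears adds their functions. ∎

#### Proof of Lemma A.3

Use the coordinates $\xi_i=t-\ell_i(y)$, in which $R$ moves points along $\mathbf 1$. The planar flows
$$\xi\mapsto\xi-(\xi_1-\xi_2)^+(e_1+e_2),\qquad\xi\mapsto\xi+(\xi_2-\xi_1)^+(e_1+e_2)$$
place $\min(\xi_1,\xi_2)$ and $\max(\xi_1,\xi_2)$, respectively, in the first coordinate. Both commute with translations along $\mathbf 1$.

Suppose $J\ne\emptyset$. A composition $H$ of $n-2$ such flows has $\sigma=\min_I\xi_i$ and $\sigma'=\max_J\xi_j$ among its output coordinates. With $\delta=\sigma-\sigma'$, we have $\Lambda=\min(\sigma,\delta)^+$.

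Take $\sigma$ and its differences from the other output coordinates as new linear coordinates. Then $HRH^{-1}$ changes only $\sigma$, by adding $(\lambda-1)\min(\sigma,\delta)^+$. This is the composition of
$$\sigma\mapsto\sigma+(\lambda-1)\sigma^+\quad\text{and then}\quad\sigma\mapsto\sigma+(\lambda^{-1}-1)(\sigma-\lambda\delta^+)^+.$$
The second map is a planar flow conjugated by the shear $\sigma\mapsto\sigma+\lambda\delta^+$, so it costs at most three. The total is at most $2(n-2)+4=2n$.

If $J=\emptyset$, then $H$ uses $n-1$ flows and only the first map is needed. ∎

#### Proof of Lemma A.4

**Step 1: describing the map.** The map $G=F_{\tilde M}F_M^{-1}$ moves points along $v$. Choose linear coordinates $(y,t)$ in which $v$ is the upward unit vector. On $K_S$, the map $G$ is linear with vertical slope $\det\tilde M_S/\det M_S>0$.

By transversality, exactly one cone contains $-v$, and every vertical line stays in that cone as $t\to-\infty$. After composing with a linear map that fixes $y$, we may assume $G$ is the identity there.

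Each of the other cones $C_1,\dots,C_{2^n-1}$ has the form $C_k=\{\alpha_k(y)\le t\le\beta_k(y)\}$, with $\alpha_k,\beta_k,\Lambda_k$ as in Lemma A.3. Let $\lambda_k$ be its vertical slope and $R_k$ the corresponding map from that lemma. Put
$$G_k(y,t)=\Big(y,\ t+\sum_{j\le k}(\lambda_j-1)\Lambda_j(y,t)\Big).$$
Then $G_0$ is the identity, and integrating the vertical slope gives $G_{2^n-1}=G$.

**Step 2: the general bound.** On the segment of $C_k$ above $y$, the map $G_{k-1}$ is a translation by
$$\varphi_k(y)=\sum_{j<k}(\lambda_j-1)\Lambda_j(y,\alpha_k(y)).$$
Let $\Phi_k$ be the shear by $\varphi_k$. Then
$$G_k=\Phi_kR_k\Phi_k^{-1}G_{k-1}, \tag{3}$$
because on every vertical line the two sides have the same slopes and agree near $-\infty$. If the segment is empty or a point, $R_k$ is the identity on that line.

Each function $\Lambda_j(y,\alpha_k(y))$ equals $\max(\min(\alpha_k,\beta_j),\alpha_j)-\alpha_j$ and involves at most $2n$ forms. By Lemma A.2, $\Phi_k$ costs at most $2^n\cdot2n4^n$. Hence $G$ costs at most $2^n(2n+4n8^n)\le5n16^n$.

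**Step 3: ordering the cones.** Suppose $M$ is diagonally dominant with weights $\omega$. Set $p_j=\omega_jM_{jj}-\sum_{i\ne j}\omega_iM_{ij}^-$. For nonempty $S$, the map
$$(\pi_j)_{j\in S}\mapsto\Big(\frac{p_j-\sum_{i\in S\setminus\{j\}}\pi_iM_{ij}}{M_{jj}}\Big)_{j\in S}$$
sends $\prod_{j\in S}[0,\omega_j]$ into $\prod_{j\in S}(0,\omega_j]$. It has a fixed point, so all entries of $p_S^\top M_S^{-1}$ are positive.

Define $\theta_S=p_S^\top M_S^{-1}v_S$, with $\theta_\emptyset=0$. Fix $S$ and write
$$v=\sum_{i\in S}x_iMe_i+\sum_{i\notin S}x_ie_i.$$
For $j\notin S$, let $S'=S\cup\{j\}$ and $\pi^\top=p_{S'}^\top M_{S'}^{-1}$. Restricting the last equation to the rows in $S'$ and multiplying by $\pi^\top$ gives
$$\theta_{S'}=\theta_S+\pi_jx_j.$$
An upward crossing of the common facet goes from $K_S$ to $K_{S'}$ if $x_j>0$, and in the other direction if $x_j<0$. So $\theta$ increases at every upward crossing.

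Consequently, if two cones meet a vertical line in segments of positive length, the upper cone has the larger $\theta$. To see this, perturb the line to avoid all faces of codimension two.

Now list the $C_k$ by decreasing $\theta$. Then $\varphi_k(y)=0$ whenever the segment of $C_k$ above $y$ has positive length. Equation (3) becomes $G_k=R_kG_{k-1}$, and $G$ costs at most $2n2^n$. ∎

### A.4 Proof of Theorem 4.3

**Lower bounds.** By Section A.2, almost every $a$ satisfies $T_k(f_a)\ge(2^m-1)/(2^k-1)\ge2^{m-k}$.

For every odd prime $\ell<2^{m+1}$, the number
$$D_\ell=\ell/2^{\lfloor\log_2\ell\rfloor} \tag{4}$$
is a principal minor of the interaction matrix of $f_\star$. The logarithms of these numbers are rationally independent. Chebyshev's estimate gives $\rho(M)=\Omega(2^m/m)$, and Theorem 4.1 applies.

**Upper bound.** Split $[m]=K\sqcup O$ with $|K|=k-1$. For $S\subseteq O$, put
$$\alpha=\max_{i\in S}y_i,\qquad\beta=\min_{i\in O\setminus S}y_i,\qquad\psi(t)=(1+a(S))t+\sum_{i\in K}a_i(t-y_i)^+,$$
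with $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$. On $[\alpha,\beta]$, the slope of $f_a$ in $t$ is $\psi'$.

Let $R_S$ be the map that fixes $y$, is the identity near $t=-\infty$, and has slope $\psi'$ on $[\alpha,\beta]$ and slope one elsewhere. For fixed $y$, the intervals of positive length are ordered by $|S|$. Applying the $R_S$ in order of decreasing $|S|$ therefore produces $f_a$.

For a function $\zeta(y)$, let $U_\zeta$ be the map
$$t\mapsto\min(t,\zeta)+\psi(\max(t,\zeta))-\psi(\zeta).$$
It is the identity below $\zeta$ and has slope $\psi'$ above. Hence $R_S=U_\alpha\circ U_{\max(\alpha,\beta)}^{-1}$, where $U_{+\infty}$ is the identity and $U_{-\infty}$ is $t\mapsto\psi(t)$.

Each finite $\zeta$ needed here is a max–min expression using each $y_i$, $i\in O$, at most once. As in Lemma A.3, at most $m$ planar flows acting on $y_O$ turn $\zeta$ into a coordinate. After this conjugation, $U_\zeta$ is the composition of
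$$(t,\zeta)\mapsto(\tau,r)=(\max(t,\zeta),\,t-\zeta),$$
$$(\tau,r)\mapsto(t',\zeta)=(\psi(\tau)-r^-,\ \tau-r^+),$$
$$(t',\zeta)\mapsto(t'+\zeta-\psi(\zeta),\ \zeta).$$
The first and third maps are bijective, as is $U_\zeta$, so the second is too.

Since $r^-=r^+-r$, the second map uses the $k$ neurons $r^+$ and $(\tau-y_i)^+$ for $i\in K$. Its linear part $(\tau,r)\mapsto((1+a(S))\tau+r,\tau)$ is invertible. The first map uses one neuron and the third uses $k-1$. Up to invertible linear maps, each is therefore a full-rank Sylvester flow of flow dimension at most $k$.

Each of the $2^{m-k+1}$ maps $R_S$ thus takes $O(m)$ flows. Collect the linear maps into one, which preserves orientation, and apply Lemma A.1. ∎

### A.5 Proof of Theorem 4.4

We use the following case of Theorem 3 of Ax (1971).

**Ax's Theorem.** *Let $y_1,\dots,y_r$ be germs of holomorphic functions at a point of $\mathbb C^d$, linearly independent over $\mathbb Q$ modulo constants. Then*
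$$\operatorname{trdeg}_{\mathbb C}\mathbb C(y_1,\dots,y_r,e^{y_1},\dots,e^{y_r})\ge r+\operatorname{rank}(\partial y_i/\partial z_j).$$

The next lemma is a form of a classical fact (see Schneider, 1977).

**Lemma A.5.** *Let $N$ be a square matrix of size at least two whose graph of nonzero off-diagonal entries is strongly connected. Then $P(\delta)=\det(I+\operatorname{diag}(\delta)N)$ is irreducible over $\mathbb C$ and involves every variable.*

*Proof of the theorem.* Proposition 3.1 covers $k\ge s(M)$. Suppose that $1\le k<s(M)$ and $g\#q=f\#\gamma$, where $q$ is Gaussian and $g$ is a composition of $\tanh$ flows of flow dimension at most $k$.

**Step 1: reduction to Laurent polynomials.** Put $z'=g^{-1}(f(z))$. Both $f$ and $g$ are analytic homeomorphisms, so their regular points form dense open sets. Choose a point at which $J_f(z)$ and $J_g(z')$ are both invertible. Near it, $z'$ extends holomorphically, and equality of the densities gives
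$$\det J_f(z)=\pm e^Q\det J_g(z'),\qquad Q=\log\gamma(z)-\log q(z'). \tag{5}$$
Here $Q$ is a polynomial in $z$ and $z'$.

List the germs $z_1,\dots,z_d$ and all pre-activations of $f$ and $g$. Choose a basis $y_1,\dots,y_r$ of their rational span modulo constants. Scale it so that each listed germ is an integer combination of the $y_i$ plus a constant. Put $E_i=e^{y_i}$.

The $\tanh$ of every pre-activation lies in $\mathbb C(E)$. Starting from the output $f(z)$ and subtracting the residual terms of $g$ one layer at a time, we see that every intermediate state of $g$ lies in $\mathbb C(z,E)$. This field therefore contains the $y_i$ and $Q$. By (5), it also contains $e^Q$.

The field has transcendence degree at most $d+r$, and the Jacobian of $y$ has rank $d$. Ax's theorem then has two consequences. First, $z$ and $E$ are algebraically independent. Second, $Q$ lies in the rational span of the $y_i$ modulo constants, since otherwise the transcendence degree would be at least $d+r+1$. After dividing the basis by an integer, we may assume that $e^Q$ is a constant times a Laurent monomial in $E$.

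A layer with pre-activations $\ell_j$ and interaction matrix $I+N$ has Jacobian determinant $U/V$, where
$$U=\det(\operatorname{diag}(\cosh^2\ell_j)+N),\qquad V=\prod_j\cosh^2\ell_j.$$
Both are nonzero elements of the unique factorization domain $\mathbb C[E^{\pm1}]$. Indexing the layers of $g$ by $i$, equation (5) becomes
$$U_f\prod_iV_i=(\text{unit})\cdot V_f\prod_iU_i. \tag{6}$$

From now on, regard $y\in\mathbb C^r$ as a free variable and each pre-activation as an affine function of $y$. The pre-activations $x_1,\dots,x_m$ of $f$ have linearly independent linear parts. Indeed, these parts are integer vectors, and a rational relation among them would contradict $\operatorname{rank}B=m$.

**Step 2: choosing an irreducible factor.** Let $S$ be a strongly connected component of size $s(M)$. Let $P$ be the polynomial of Lemma A.5 for $N_S=(B^\top A)_S$. By block triangularity, $U_f$ is divisible by
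$$U_S=P\big((\operatorname{sech}^2x_j)_{j\in S}\big)\prod_{j\in S}\cosh^2x_j.$$

For nonempty $J\subseteq S$, let $P_J$ be $P$ with the variables in $J$ set to zero. It is nonzero because $P(0)=1$. By Lemma A.5, $P$ is irreducible and divides none of the $P_J$ and none of the variables. The Nullstellensatz gives a point $\delta^0$ with nonzero coordinates such that $P(\delta^0)=0$ and every $P_J(\delta^0)\ne0$.

Choose $y^0\in\mathbb C^r$ with $\operatorname{sech}^2x_j(y^0)=\delta_j^0$ for $j\in S$, and $x_j(y^0)=0$ for $j\notin S$. At $y^0$ we have $U_S=0$ and $V_f\ne0$. Let $\Pi$ be an irreducible factor of $U_S$ that vanishes there. It does not divide $V_f$, so by (6) it divides some $U_i$.

**Step 3: the contradiction.** Layer $i$ has fewer than $|S|$ neurons. Hence there is $c\in\mathbb R^r$ along which all its pre-activations are constant, while the set $J$ of those $j\in S$ for which $x_j$ varies is nonempty.

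Give the monomial $E^\nu$ the degree $\nu^\top c$. Then $U_i$ is homogeneous. Comparing highest and lowest degrees shows that its factor $\Pi$ is homogeneous too. Thus $\Pi$, and hence $U_S$, vanishes at $y^0+tc$ for every real $t$.

As $t\to\infty$, we have $\operatorname{sech}^2x_j\to0$ for $j\in J$, while the other $x_j$ with $j\in S$ stay fixed. This gives $P_J(\delta^0)=0$, a contradiction. ∎

#### Proof of Lemma A.5

Near $\delta=0$, let $K=N(I+\operatorname{diag}(\delta)N)^{-1}$. Differentiation gives $\partial_i\partial_j\log P=-K_{ij}K_{ji}$.

For $i\ne j$, the lowest-order terms in the power series of $K_{ij}$ correspond to shortest directed paths between the two indices. Distinct shortest paths have distinct sets of interior vertices, so these terms do not cancel. Strong connectivity therefore gives $K_{ij}K_{ji}\ne0$, and in particular $P$ involves every variable.

Since $P$ has degree one in each variable, two nonconstant factors would involve disjoint sets of variables. Some mixed derivative of $\log P$ would then vanish identically. ∎

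### A.6 Proof of Theorem 5.1

Absorb an affine map into $g$ so that $q=\gamma$. Every value of $\log|\det J_g|$ then has the form $\lambda_0+\sigma^\top\lambda$, with $\sigma\in\{0,1\}^T$ and fixed $\lambda_0\in\mathbb R$, $\lambda\in\mathbb R^T$. Choose an axis-parallel unit cube $Q_S\subset Z_S$ for each $S$, and let $\kappa>0$ be a lower bound for $\gamma$ on these cubes.

**Lemma A.6.** *Suppose $\|g\#\gamma-f\#\gamma\|_1\le\epsilon$ and $\Delta:=2^{12}d^48^T\epsilon/\kappa\le1/2$. Then for each $S$ there is $\sigma_S\in\{0,1\}^T$ with*
$$|\log\det M_S-\lambda_0-\sigma_S^\top\lambda|\le\Delta.$$

*Proof of the theorem.* (i) For fixed $(\sigma_S)_S$, the vectors $(\lambda_0+\sigma_S^\top\lambda)_S$ form a linear subspace of $\mathbb R^{2^m}$ as $(\lambda_0,\lambda)$ varies. There are finitely many such subspaces with $T<\rho(M)$. None contains $(\log\det M_S)_S$, since otherwise all these logarithms would be integer combinations of $\lambda_1,\dots,\lambda_T$. This vector thus has positive distance from their union, and Lemma A.6 gives $\epsilon_f$.

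(ii) For $f_\star$, take the cubes with $t\in[0,1]$, with $y_i\in[-1,0]$ for $i\in S$, and with $y_i\in[1,2]$ otherwise. We may use $\kappa=e^{-3d}$, where $d=m+1$. It suffices to prove $\Delta\ge\exp(-O(T\log^2T))$, so assume $\Delta\le1/2$.

Choose $r=O(T\log T)$ with $2^r>(r+1)^{T+1}$. If $c$ is small enough, Chebyshev's estimate puts the first $r$ odd primes below $2^{m+1}$. Lemma A.6 assigns a vector $(1,\sigma_\ell)\in\{0,1\}^{T+1}$ to each corresponding minor $D_\ell$ from (4).

By the pigeonhole principle, two different subsets of these $r$ primes have the same vector sum. Their difference gives $c_\ell\in\{-1,0,1\}$, not all zero, with
$$\Big|\sum_\ell c_\ell\log D_\ell\Big|\le r\Delta.$$
The product $\prod_\ell D_\ell^{c_\ell}$ is a ratio of two distinct positive integers, each at most $\prod_\ell\ell=\exp(O(r\log r))$. The left side is therefore at least $\exp(-O(r\log r))$, as required. ∎

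#### Proof of Lemma A.6

The map $g^{-1}$ has at most $2^T$ affine pieces. Hence $g^{-1}\circ f$ is affine, with some linear part $L$, on a polyhedron $P\subseteq Q_S$ of volume at least $2^{-T}$. For a suitable $\sigma_S$,
$$\log|\det L|=\log\det M_S-\lambda_0-\sigma_S^\top\lambda.$$

Pull both distributions back by $f$, which preserves their $\ell_1$ distance. On $P$, their densities are $\gamma$ and $\gamma e^R$, where $R$ is a quadratic polynomial with Hessian $H=I-L^\top L$. Thus $\int_P|e^R-1|\le\epsilon/\kappa$.

Put $\eta=2^{T+1}\epsilon/\kappa\le1/2$. By Markov's inequality, $|e^R-1|\le\eta$, and hence $|R|\le2\eta$, on a set $W\subseteq P$ of volume at least $2^{-T-1}$.

The Remez inequality of Brudnyi and Ganzburg (1973) states that a polynomial $R$ of degree at most $k$ satisfies
$$\sup_Q|R|\le\big(4d\,|Q|/|W|\big)^k\sup_W|R|$$
for every convex body $Q\subset\mathbb R^d$ and measurable $W\subseteq Q$ of positive volume. It gives $\sup_{Q_S}|R|\le2^8d^28^T\epsilon/\kappa$.

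Second differences within the unit cube give $|H_{ij}|\le16\sup_{Q_S}|R|$. Therefore $\|H\|_2\le\Delta/d\le1/2$, and
$$\big|\log|\det L|\big|=\tfrac12|\log\det(I-H)|\le d\,\|H\|_2\le\Delta.\qquad∎$$
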